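# Screening in Multivariate Matérn Models – An Algebraic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The screening effect, by which nearby observations make distant ones nearly irrelevant, underlies local kriging and nearest-neighbor likelihoods. We give a necessary and sufficient condition for it when the distant data fill the exterior of a ball. The result covers the spectral multivariate Matérn models of Yarger, Stoev and Hsing with arbitrary directional measure, and all Gaussian vector fields with an operator self-similar spectral measure. The condition is algebraic: there must be a spectral density $f$ whose range is spanned by polynomial vectors $q$ with $q^*f^+q$ integrable near the origin. For Matérn models, it characterizes the screening of local increments and, when the directional measure has full rank, the asymptotic efficiency of local cokriging. For self-similar fields, we also find the limiting cokriging variance when screening fails, and we characterize strong local nondeterminism. For Matérn tangent fields with directional density bounded above and below, Besov smoothness governs the speed of screening. When the distant data are confined to a bounded set, the answer changes. We obtain a sharp log-log condition for densities that are bounded below near almost every direction, and a criterion for scalar doubling measures that some singular measures meet.

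## 1. Introduction and main ideas

Most practical methods of spatial prediction use only the observations near the target. Local kriging and the likelihood of Vecchia (1988) are examples, and both rely on the screening effect. Stein (2002, 2011) made this effect precise for scalar fields and asked when it holds. The question is more delicate for vector fields, whose cross-covariances can be long-ranged even when every marginal covariance decays exponentially.

Yarger, Stoev and Hsing (2023) introduced a large family of stationary Gaussian fields $Y:\mathbb R^d\to\mathbb R^p$. In polar coordinates $x=r\theta$, their spectral measures are

$$F(dx)=P(x)\,\mu(d\theta)\,P(x)^*\,r^{d-1}dr,\qquad P(x)=\operatorname{diag}\big(c_j(a_j+i\varphi(\theta)r)^{-\alpha_j}\big).\tag{1.1}$$

Here $a_j,c_j,\nu_j>0$, $\alpha_j=\nu_j+d/2$, and $\varphi$ is an odd measurable function with values $\pm1$. The *directional measure* $\mu\ne0$ is any finite positive semidefinite matrix measure on the sphere with $\mu(-d\theta)=\overline{\mu(d\theta)}$. We write its Lebesgue decomposition as $\mu=W(\theta)d\theta+\mu_s$, where $d\theta$ is surface measure.

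The freedom in $\mu$ produces asymmetric dependence and a wide range of local behavior. It also produces cross-covariances that decay like $1/|h|$. Those authors leave large-scale computation to future work, and the first thing to know is which of their models can be predicted locally.

Let $O_\rho=\{s:|s|\ge\rho\}$, and let $N$ be a finite set of sites. As in Stein (2011), we ask whether

$$\frac{\operatorname{Var}(Y_j(0)\mid Y\text{ on }\epsilon N\cup O_\rho)}{\operatorname{Var}(Y_j(0)\mid Y\text{ on }\epsilon N)}\longrightarrow1\qquad(\epsilon\downarrow0)\tag{1.2}$$

for all $N$ that are large enough to remove the local polynomial behavior of $Y_j$.

Consider first $p=1$. We prove that (1.2) holds exactly when $\mu_s=0$ and

$$\int\frac{|q(\theta)|^2}{W(\theta)}\,d\theta<\infty\quad\text{for some homogeneous polynomial }q\ne0.\tag{1.3}$$

If there is no such $q$, the values outside any ball determine the field inside it.

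For $p\ge2$, the components may also satisfy linear constraints. For a positive semidefinite matrix $S$ with pseudoinverse $S^+$, put $[v]_S=v^*S^+v$ if $v\in\operatorname{Ran}S$, and $[v]_S=\infty$ otherwise. Let $f$ be the density of the absolutely continuous part of a spectral measure $F$, and set

$$\mathcal M=\{q\in\mathbb C[x]^p:\ [q(x)]_{f(x)}\text{ is integrable near }0\}.$$

**Condition (P).** $F=f\,dx$, and there are $q_1,\dots,q_k\in\mathcal M$ whose values form a basis of $\operatorname{Ran}f(x)$ for almost every $x$.

Informally, every constraint among the components must be a differential equation, and a polynomial must be able to cancel the zeros of $f$.

The proof has two steps. A classical duality expresses cokriging variances through entire functions $g$ with $\int[g]_f<\infty$. The germs at frequency zero of the functions that are locally of this kind form a module over a Noetherian ring. Scale invariance forces this module to be generated by polynomials. Thus a question about entire functions becomes one about polynomials, without any smoothness assumption on $f$.

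*We proceed as follows.* Section 2 sets up the duality and discusses earlier work. Section 3 treats operator self-similar fields. Section 4 proves the criterion for (1.1) and studies rates. Section 5 considers bounded observation regions, and Section 6 records what remains open.

## 2. Interpolation theory and screening – an overview

### 2.1 Cokriging variances and their dual form

A *spectral measure* is a positive semidefinite $p\times p$ matrix measure $F$ on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,|x|^{2m})\operatorname{tr}F(dx)<\infty$ for some integer $m\ge0$. A *weight* is a finitely supported map $\lambda:\mathbb R^d\to\mathbb C^p$. Put

$$\langle\lambda,u\rangle=\sum_s\lambda(s)^*u(s),\qquad\hat\lambda(x)=\sum_se^{-is\cdot x}\lambda(s),\qquad\|\psi\|_F^2=\int\psi^*F(dx)\psi .$$

Then $\|\hat\lambda\|_F^2$ is the variance of $\langle\lambda,Y\rangle$. It is finite on the space $\Lambda_m$ of weights that annihilate all polynomials of degree less than $m$. The weight $\delta_j$ is defined by $\langle\delta_j,u\rangle=u_j(0)$.

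A *design* $D$ is a set of pairs (site, component). A subset of $\mathbb R^d$ stands for the design that observes all components there. The cokriging variance is

$$V_F(\lambda\mid D)=\inf\{\|\hat\lambda-\hat\eta\|_F^2:\eta\text{ a weight on }D\}\in[0,\infty].$$

For finite $F$, this is a conditional variance. For a field with stationary increments, finiteness of the error imposes the unbiasedness constraints of intrinsic kriging.

For functions, we normalize the Fourier transform by $u(s)=\int e^{is\cdot x}\hat u(x)dx$ and set $\mathcal E_f(u)=\int[\hat u]_f\,dx$. Suppose that $\hat u\in L^1$, $\mathcal E_f(u)<\infty$ and $u=0$ on $D$. Then $\langle\lambda,u\rangle=\int(\hat\lambda-\hat\eta)^*\hat u$ for each $\eta$ on $D$, so

$$|\langle\lambda,u\rangle|^2\le V_F(\lambda\mid D)\,\mathcal E_f(u).\tag{2.1}$$

Let $\mathcal C_R$ be the space of continuous $u$ that vanish on $O_R$ and have $\mathcal E_f(u)<\infty$. Let $\mathcal C=\bigcup_R\mathcal C_R$. For $u\in\mathcal C$, the transform $\hat u$ is entire. It is also integrable, because $|v|^2\le[v]_S\operatorname{tr}S$.

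**Lemma 2.1.** *For every weight $\lambda$ and finite design $N$,*

$$V_F(\lambda\mid N\cup O_R)=\sup\{|\langle\lambda,u\rangle|^2:u\in\mathcal C_R,\ u=0\text{ on }N,\ \mathcal E_f(u)\le1\}.$$

*The infimum on the left may be restricted to those $\eta$ with $\lambda-\eta\in\Lambda_m$.*

*Proof.* Inequality (2.1) gives "$\ge$". For the converse, choose $\eta_0$ on $O_R$ with $\lambda'=\lambda-\eta_0\in\Lambda_m$. In $L^2(F)$, let $v$ be the residual of $\hat\lambda'$ after projection onto the closed span of the $\hat\eta$ with $\eta\in\Lambda_m$ on $N\cup O_R$. The restricted infimum equals $\|v\|_F^2$. Put $G(dx)=F(dx)v(x)$ and

$$u(s)=\int\Big(e^{is\cdot x}-1_{|x|\le1}\sum_{l<m}\frac{(is\cdot x)^l}{l!}\Big)G(dx).$$

This function is continuous, and $\langle\eta,u\rangle=\int\hat\eta^*dG$ for $\eta\in\Lambda_m$. Every $\eta\in\Lambda_m$ on $O_R$ therefore annihilates $u$. Hence $u$ agrees on $O_R$ with a polynomial of degree less than $m$, which we subtract.

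Now $u=0$ on $O_R$. Any weight on $N$ can be completed on $O_R$ to an element of $\Lambda_m$, so $u=0$ on $N$ as well. Testing against Schwartz functions whose transforms vanish near $0$ shows that $G=\hat u\,dx$ off the origin. Thus $\hat u=fv$ almost everywhere, and

$$\mathcal E_f(u)\le\|v\|_F^2=\langle\lambda',u\rangle=\langle\lambda,u\rangle .$$

The supremum is therefore at least $\|v\|_F^2$. ∎

Next, let $Q$ be a $p\times k$ matrix of entire functions. Suppose that, almost everywhere, $Q$ has rank $k$ and its columns lie in $\operatorname{Ran}f$. Define

$$\Gamma=Q^*f^+Q,\qquad f_Q=Q\Gamma^{-1}Q^*,$$

with $f_Q=0$ if $k=0$. Write $f=SS^*$ and $Q=SZ$, where the columns of $Z$ are orthogonal to $\ker S$. Then

$$f_Q=S\Pi S^*,\tag{2.2}$$

where $\Pi$ is the orthogonal projection onto $\operatorname{Ran}Z$. In particular, $f_Q\le f$ and $[Qh]_{f_Q}=[Qh]_f=h^*\Gamma h$.

We call $\Gamma$ *tempered* if $\int_{|x|\le R}\operatorname{tr}\Gamma$ is finite and grows at most polynomially in $R$. Let $\mathcal B$ be the space of Fourier transforms of functions in $C_c^\infty(\mathbb R^d;\mathbb C^k)$.

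**Lemma 2.2.** *Let $N$ be a finite design.*

*(a) If every $u\in\mathcal C$ has $\hat u\in\operatorname{Ran}Q$ almost everywhere, then $V_F(\lambda\mid N\cup O_R)\le V_{f_Q}(\lambda\mid N)$ for all $R$.*

*(b) If $Q$ is polynomial and $\Gamma$ is tempered, then*

$$V_{f_Q}(\lambda\mid N)=\sup\{|\langle\lambda,u\rangle|^2:\hat u=Qh,\ h\in\mathcal B,\ u=0\text{ on }N,\ \mathcal E_f(u)\le1\}.$$

*If $\Gamma$ is only locally integrable on an open set $\Omega$ of full measure, the same holds with $h\in C_c^\infty(\Omega)$.*

*Proof.* (a) The spaces $\mathcal C_R$ and their energies are the same for $F$ and $f_Q$. By Lemma 2.1, the two measures have the same variance given $N\cup O_R$. Removing $O_R$ can only increase that variance.

(b) Call the supremum $\sigma$. By (2.1), $\sigma\le V_{f_Q}(\lambda\mid N)$. Suppose $\sigma<\infty$. Use the Hahn–Banach theorem to extend $\langle\lambda,\cdot\rangle$ from the subspace $\{u=0\text{ on }N\}$ without increasing its norm. The extension differs from $\langle\lambda,\cdot\rangle$ by a combination $\eta$ of the evaluations on $N$. With $\psi=\hat\lambda-\hat\eta$, we obtain

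$$\Big|\int\psi^*Qh\Big|^2\le\sigma\int h^*\Gamma h .$$

In the tempered case, this extends to $C_c^\infty(\mathbb R^d)$, since $\mathcal B$ is dense in the Schwartz space. In both cases, mollification extends it to bounded Borel $h$ with compact support in $\mathbb R^d$ or $\Omega$, respectively. Take $h=\Gamma^{-1}Q^*\psi$ on increasing sets where this is allowed, and $h=0$ elsewhere. This gives $\|\psi\|_{f_Q}^2\le\sigma$. ∎

The last lemma shows that point predictions detect any loss of spectral mass.

**Lemma 2.3.** *Let $F$ have no atoms, and let $0\le F'\le F$ with $F'\ne F$. There are $j$ and a finite design $N$ with $V_F(\delta_j\mid N)<\infty$ such that the error weight $e$ of an $F$-optimal predictor satisfies $\|\hat e\|_{F'}<\|\hat e\|_F$.*

*Proof.* Fix a finite set $N_0$ that determines polynomials of degree less than $m$. Each $Y_j(s)$ has an optimal predictor from $N_0$, with finite error variance.

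Suppose that all these errors have norm zero under $F-F'$. Restrict this measure to $\{|x|\ge\delta\}$. The functions $e^{-is\cdot x}v$, for $s\in\mathbb R^d$ and $v\in\mathbb C^p$, then span a finite-dimensional subspace of its $L^2$ space. They are total, so the restricted measure is finitely supported. It has no atoms, so it vanishes for every $\delta>0$. This contradicts $F'\ne F$.

Thus some error has positive norm under $F-F'$. Translate its target to the origin. ∎

### 2.2 Comparison with existing results

- **Screening.** Stein (2002) proved screening on lattices for regularly varying scalar spectral densities. Stein (2011) proposed the condition $f(x+h)/f(x)\to1$ as $|x|\to\infty$, locally uniformly in $h$, and proved screening under it in certain low-dimensional cases. Porcu et al. (2020) studied that condition for compactly supported covariances. These are sufficient conditions for $p=1$. The asymmetric spatial models of Yarger, Stoev and Hsing (2023), developed further by Yarger (2026), have spectra that jump across a hyperplane at all frequencies. We know of no earlier necessary and sufficient condition for the classes treated here, even for $p=1$.

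- **Interpolation.** Lemmas 2.1 and 2.2 adapt the classical duality of Kolmogorov (1941) and Rozanov (1967, 1982), and we claim no novelty for that method. On lattices it leads to regularity criteria involving trigonometric polynomials; see Avetisyan and Dobrushin (1985) for vector fields. In the continuum it leads to entire functions. Lachièze-Rey (2024) uses the same duality, with polynomial integrability conditions at frequency zero, to study rigidity of scalar random measures.

- **Local nondeterminism.** Pitt (1978), Luan and Xiao (2012), and Li, Wang and Xiao (2015) derive strong local nondeterminism from lower bounds on the spectrum. Theorem 3.2 gives an exact criterion in the self-similar case.

## 3. Screening for self-similar fields

Let $E$ and $H$ be real matrices, of sizes $d$ and $p$, whose eigenvalues have positive real parts. A spectral measure is *operator self-similar* if

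$$F(c^{E^\top}B)=c^{-H}F(B)c^{-H^\top}\qquad\text{for all }c>0\text{ and Borel }B.\tag{3.1}$$

This class contains the operator fractional Brownian fields of Didier, Meerschaert and Pipiras (2018), along with their analogues with increments of higher order. Such fields arise as tangent fields (Falconer, 2002; Shen, Stoev and Hsing, 2022).

Let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^d$, and let $\mathfrak m$ be its maximal ideal. This local ring is Noetherian. Krull's intersection theorem (Atiyah and Macdonald, 1969, Corollary 10.19) therefore gives

$$\bigcap_n(\mathcal J+\mathfrak m^n\mathcal O^p)=\mathcal J\tag{3.2}$$

for every submodule $\mathcal J\subset\mathcal O^p$. Put $U_cg(x)=c^Hg(c^{E^\top}x)$. We need the following variant of a standard fact about quasi-homogeneous ideals.

**Lemma 3.1.** *A submodule $\mathcal J\subset\mathcal O^p$ that is invariant under the maps $U_c$ is generated by the polynomials it contains. Here $H$ may be any matrix.*

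*Proof.* The map $U_2$ preserves the homogeneous vector polynomials of each degree $n$. The smallest modulus of its eigenvalues there tends to infinity with $n$.

Let $\pi_t$ act on each homogeneous Taylor term by the spectral projection of $U_2$ for the eigenvalues of modulus at most $t$. Then $\pi_tg$ is a polynomial. On the finite-dimensional space $\mathcal O^p/\mathfrak m^n\mathcal O^p$, the map $\pi_t$ is a polynomial in $U_2$, so it preserves the image of $\mathcal J$. By (3.2), $\pi_tg\in\mathcal J$ whenever $g\in\mathcal J$.

Let $\mathcal J'$ be generated by the polynomials in $\mathcal J$. For each $n$, we have $g-\pi_tg\in\mathfrak m^n\mathcal O^p$ when $t$ is large. Applying (3.2) to $\mathcal J'$ gives $g\in\mathcal J'$. ∎

**Theorem 3.2.** *Let $F$ satisfy (3.1). Let the columns of $Q$ be a maximal family in $\mathcal M$ that is linearly independent over the rational functions, and put $f_*=f_Q$.*

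*(i) For every weight $\lambda$ and finite design $N$,*

$$V_F(\lambda\mid N\cup O_R)\uparrow V_{f_*}(\lambda\mid N)\qquad(R\to\infty).$$

*(ii) The limit equals $V_F(\delta_j\mid N)$ for all targets $\delta_j$ and all finite $N$ if and only if (P) holds.*

*(iii) For $v\in\mathbb C^p$, the cokriging variance of $v^*Y(0)$ from $O_1$ is positive if and only if $v^*Q\not\equiv0$.*

*Proof.* Uniqueness of the Lebesgue decomposition and (3.1) give

$$c^{\operatorname{tr}E}f(c^{E^\top}x)=c^{-H}f(x)c^{-H^\top}$$

almost everywhere. Since $[v]_{ASA^*}=[A^{-1}v]_S$ for invertible $A$, it follows that

$$\int_{c^{E^\top}B}[g]_f=c^{2\operatorname{tr}E}\int_B[U_cg]_f.\tag{3.3}$$

The elements of $\mathcal M$ of degree at most $n$ form a finite-dimensional invariant space. On it, $\|U_c\|$ grows at most polynomially as $c\to\infty$. Apply (3.3) with a ball $B$ about $0$ on which all these elements have finite integral. The set $c^{E^\top}B$ contains a ball whose radius grows as a positive power of $c$. Hence the columns of $Q$ lie in $\operatorname{Ran}f$ almost everywhere, and $\Gamma$ is tempered.

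Let $\mathcal J$ consist of the germs $g$ with $[g]_f$ integrable on some real neighborhood of $0$. It is a submodule of $\mathcal O^p$, and (3.3) shows that it is invariant. By Lemma 3.1, it is generated by $\mathcal M$.

If $u\in\mathcal C$, the germ of $\hat u$ lies in $\mathcal J$. Thus the minors of order $k+1$ of $(Q,\hat u)$ vanish near $0$, and so everywhere. Consequently $\hat u\in\operatorname{Ran}Q$ almost everywhere. Lemma 2.2(a) gives the upper bound in (i).

The functions in Lemma 2.2(b) with $h\in\mathcal B$ have compact support. Together with (2.1), they give the lower bound.

Condition (P) says exactly that $F=f_*dx$. Also, $F$ has no atoms, since one atom would produce uncountably many. Part (ii) now follows from (i) and Lemma 2.3.

If $v^*Q\equiv0$, then $v^*u\equiv0$ for all $u\in\mathcal C$. Otherwise, $u=Q(-i\nabla)\phi$ has $v^*u(0)\ne0$ for a suitable smooth $\phi$ supported in the open unit ball. Lemma 2.1 gives (iii). ∎

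Failure of (P) is inherited by every field with the given local structure. The field need not be stationary, and the window may be arbitrarily small.

**Corollary 3.3.** *Let $Z$ be a centered Gaussian field on a neighborhood $\mathcal U$ of $0$. Suppose that $F$ satisfies (3.1) and that, for some matrices $C_\epsilon$,*

$$\operatorname{Var}\langle\lambda,C_\epsilon Z(\epsilon^E\cdot)\rangle\to\|\hat\lambda\|_F^2\qquad\text{for all }\lambda\in\Lambda_m.$$

*Then, for all $R>0$ and $\lambda\in\Lambda_m$,*

$$\limsup_{\epsilon\downarrow0}\operatorname{Var}\big(\langle\lambda,C_\epsilon Z(\epsilon^E\cdot)\rangle\mid Z\text{ on }\mathcal U\cap\epsilon^EO_R\big)\le\|\hat\lambda\|_{f_*}^2.$$

*Proof.* Any fixed $\eta\in\Lambda_m$ on $O_R$ gives an available predictor when $\epsilon$ is small. Its error variance tends to $\|\hat\lambda-\hat\eta\|_F^2$. Take the infimum, using Lemma 2.1 and Theorem 3.2(i). ∎

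**Remark 3.4** (Strong local nondeterminism). Let $p=m=1$ and $Y(0)=0$. Strong local nondeterminism is the inequality

$$\operatorname{Var}(Y(t)\mid Y(s_1),\dots,Y(s_n))\ge cr^{2H}$$

with $c>0$, whenever $0,s_1,\dots,s_n\in t+r^EO_1$. By scaling, it holds with $c=V_F(\delta_1\mid O_1)$ if that number is positive. If it is zero, shrinking finite configurations shows that the inequality fails in every open set. The property is therefore equivalent to $\mathcal M\ne\{0\}$. For an anisotropic fractional Brownian field, with $f=r^{-2H-d}W(\theta)$, this is (1.3).

**Remark 3.5** (The role of algebraicity). Let $p=1$, $d=3$ and $W(\theta)=\operatorname{dist}(\theta,\mathcal Z)^\beta$, where $\beta\ge1$ and $\mathcal Z=-\mathcal Z$ is a smooth closed curve. Then (1.3) holds exactly when a nonzero homogeneous polynomial vanishes on $\mathcal Z$.

Similarly, take $E=\operatorname{diag}(1,\kappa)$ and the space-time spectrum

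$$f(x)=\big||x_2|-|x_1|^\kappa\big|^\beta\big(|x_1|^\kappa+|x_2|\big)^{-\beta-(2H+1+\kappa)/\kappa},\qquad\beta\ge1.$$

Every element of $\mathcal M$ vanishes on the curve $x_2=x_1^\kappa$, $x_1>0$. For $\kappa=a/b$ rational, a power of $x_2^{2b}-x_1^{2a}$ lies in $\mathcal M$, and screening holds. For irrational $\kappa$, the exterior of a ball determines the field.

## 4. Screening for multivariate Matérn models

We return to (1.1) and fix an integer $m>\max_j\nu_j$. We write $\nu$ and $\alpha$ also for the corresponding diagonal matrices. The field $\epsilon^{-\nu}Y(\epsilon s)$ has a spectral measure $F_\epsilon$ of the form (1.1), with $P$ replaced by

$$P_\epsilon(x)=\epsilon^{-\alpha}P(x/\epsilon)=\operatorname{diag}\big(c_j(\epsilon a_j+i\varphi(\theta)r)^{-\alpha_j}\big).$$

Setting $\epsilon=0$ in the last expression gives the spectral measure $F_0$ of the tangent field.

**Definition 4.1.** Let $D_\epsilon\subset\mathbb R^d$. The field *screens increments* from $D_\epsilon$ if

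$$\|\hat\lambda\|_{F_\epsilon}^2-V_{F_\epsilon}(\lambda\mid\epsilon^{-1}D_\epsilon)\to0\qquad\text{for all }\lambda\in\Lambda_m.$$

It *screens predictions* from $D_\epsilon$ if

$$V_F(\delta_j\mid\epsilon N\cup D_\epsilon)=(1+o(1))V_F(\delta_j\mid\epsilon N)$$

for all $j$ and all finite designs $N$ with $V_{F_0}(\delta_j\mid N)<\infty$.

The first property says that the rescaled increments become independent of the distant data. The second is (1.2). The restriction on $N$ holds if the sites of component $j$ determine polynomials of degree at most $\lfloor\nu_j\rfloor$. For $\nu_j<1$, one site suffices.

We say that $\mu$ has *full rank* if $d\mu/d\operatorname{tr}\mu$ is invertible $\operatorname{tr}\mu$-almost everywhere. This is automatic for $p=1$.

### 4.1 The criterion

**Theorem 4.2.** *For arbitrary $d$, $p$ and parameters in (1.1), the following are equivalent.*

*(a) $F$ satisfies (P).*

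*(b) $Y$ screens increments from $O_\rho$ for some $\rho>0$.*

*(c) $Y$ screens increments from $O_{\rho(\epsilon)}$ whenever $\rho(\epsilon)/\epsilon\to\infty$.*

*If $\mu$ has full rank, "increments" may be replaced by "predictions" in (b) and (c). In that case, (a) says that $\mu_s=0$, that $W$ is invertible almost everywhere, and that $\int|q|^2\operatorname{tr}W^{-1}d\theta<\infty$ for some homogeneous polynomial $q\neq0$.*

The Matérn spectrum is not scale invariant, so the passage from entire functions to polynomials needs a further argument.

**Proposition 4.3.** *Suppose that $F=f\,dx$ in (1.1). Suppose also that there are entire functions $g_1,\dots,g_k$ that form a basis of $\operatorname{Ran}f$ almost everywhere, with each $[g_i]_f$ integrable near $0$. Then there is a set $I$ of $k$ components, with $W_{II}$ invertible almost everywhere, such that*

*(i) $f=Af_{II}A^*$, where $A=PW_{\cdot I}W_{II}^{-1}P_{II}^{-1}$ agrees almost everywhere with a rational matrix;*

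*(ii) $\int|q|^2\operatorname{tr}W_{II}^{-1}d\theta<\infty$ for some homogeneous polynomial $q\ne0$.*

*Moreover, (i) and (ii) imply (P).*

*Proof.* Let $Q=(g_1,\dots,g_k)$. Choose rows $I$ with $\Delta=\det Q_I\not\equiv0$, and put $A=QQ_I^{-1}$. Since $A_I$ is the identity and $\operatorname{Ran}A=\operatorname{Ran}f$, we have $f=Af_{II}A^*$ with $f_{II}$ invertible. Thus $A=f_{\cdot I}f_{II}^{-1}$, which is the stated formula. Also, $[Ah]_f=h^*f_{II}^{-1}h$.

The columns of $\Delta A$ are combinations of the $g_i$ with entire coefficients. Hence $|\Delta|^2\operatorname{tr}f_{II}^{-1}$ is integrable near $0$. Near $0$, both $P$ and $P^{-1}$ are bounded. The ideal of germs $h$ for which $|h(x)|^2\operatorname{tr}W_{II}^{-1}(x/|x|)$ is integrable near $0$ is therefore nonzero.

This ideal is dilation invariant, so Lemma 3.1 gives a nonzero polynomial in it. All norms on polynomials in $r$ of bounded degree are equivalent. Each nonzero homogeneous part of this polynomial therefore satisfies (ii).

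It remains to show that the meromorphic matrix $A$ is rational. Its entries have the form

$$A_{lj}(r\theta)=b(\theta)\,\tau(\varphi(\theta)r),\qquad\tau(t)=\frac{(a_j+it)^{\alpha_j}}{(a_l+it)^{\alpha_l}},\qquad\frac{\tau'}{\tau}=\frac{\alpha_j}{t-ia_j}-\frac{\alpha_l}{t-ia_l}.$$

Suppose $A_{lj}\not\equiv0$. Fix a set $\Theta$ of directions, of positive measure, on which $b\ne0$ and $\varphi$ is constant.

If $d=1$, then $\tau$ continues meromorphically to $\mathbb C$. The residues of $\tau'/\tau$ are then integers, so $\tau$ and $A_{lj}$ are rational.

Let $d\ge2$. Expand the numerator and denominator of $A_{lj}$ in homogeneous polynomials. For almost every $\theta$ and small $r$, this gives a Laurent series $A_{lj}(r\theta)=\sum_nr^nR_n(\theta)$, where $R_n$ is rational and homogeneous of degree $n$. Let $\tau_n$ be the Taylor coefficients of $\tau$. Almost everywhere on the cone over $\Theta$,

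$$R_n/R_0=\pm(\tau_n/\tau_0)|x|^n\qquad(n\ge0).$$

The polynomial $x_1^2+\dots+x_d^2$ is not the square of a rational function. So $\tau_n=0$ for odd $n$, and $\tau'/\tau$ is odd. It has no poles in the lower half-plane, so it has no poles at all and vanishes. Thus $A_{lj}=R_0$ on a set of positive measure, and hence identically.

Finally, assume (i) and (ii), and let $\beta$ be a common denominator of $A$. The columns of $q\beta A$ satisfy (P). ∎

*Proof of Theorem 4.2.* The explicit form of (a) in full rank follows from Proposition 4.3. Clearly (c) implies (b).

*Step 1: the variances without distant data.* Suppose that a weight $e$ satisfies

$$|\hat e_j(r\theta)|\le C\min(1,r^{\lfloor\nu_j\rfloor+1})\quad\text{for all }j,r\text{ and }\operatorname{tr}\mu\text{-almost every }\theta.\tag{4.1}$$

Since $|(P_\epsilon)_{jj}|\le|(P_0)_{jj}|$, dominated convergence gives $\|\hat e\|_{F_\epsilon}\to\|\hat e\|_{F_0}$. Every $e\in\Lambda_m$ satisfies (4.1).

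In full rank, $\|\hat e\|_{F_0}<\infty$ also implies (4.1). Indeed, $\int_0^1|\hat e_j(r\theta)|^2r^{-2\nu_j-1}dr<\infty$ for almost every $\theta$, so the Taylor coefficients in $r$ vanish through order $\lfloor\nu_j\rfloor$. We claim that, in full rank,

$$V_{F_\epsilon}(\delta_j\mid N)\to V_{F_0}(\delta_j\mid N)\quad\text{if the right side is finite.}\tag{4.2}$$

The $F_0$-optimal predictor gives the upper bound. For the lower bound, consider the forms $\int_{1\le|x|\le2}\hat\eta^*F_\epsilon(dx)\hat\eta$ on weights on $N$. They are continuous in $\epsilon\in[0,1]$. By full rank and analyticity in $r$, they have a common kernel, whose elements are null for every $F_\epsilon$. Modulo this kernel, the optimal weights are bounded. Passing to convergent subsequences and using Fatou's lemma proves (4.2).

*Step 2: (a) implies (c).* Take $I,A,q,\beta$ from Proposition 4.3. Put

$$\beta_\epsilon(x)=\epsilon^{\deg\beta}\beta(x/\epsilon),\qquad Q_\epsilon=q\beta_\epsilon P_\epsilon W_{\cdot I}W_{II}^{-1}(P_\epsilon)_{II}^{-1},$$

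and let $\beta_0$ be the leading homogeneous part of $\beta$. For $\epsilon>0$, the $Q_\epsilon$ are polynomials of bounded degree. They converge almost everywhere to $Q_0$. So $Q_0$ is a polynomial, and the coefficients converge.

We have $\operatorname{Ran}Q_0=\operatorname{Ran}f_0$ almost everywhere, and

$$Q_\epsilon^*f_\epsilon^+Q_\epsilon=|q\beta_\epsilon|^2(f_\epsilon)_{II}^{-1}.$$

These matrices converge pointwise. For $0\le\epsilon\le1$, they are bounded by $C(1+r)^C|q(\theta)|^2\operatorname{tr}W_{II}^{-1}$.

For $h\in\mathcal B$, define $\hat u_\epsilon=Q_\epsilon h$. The $u_\epsilon$ are supported in one compact set. They converge uniformly to $u_0$, and $\mathcal E_{f_\epsilon}(u_\epsilon)\to\mathcal E_{f_0}(u_0)$. If $R_\epsilon\to\infty$, then (2.1) and Lemma 2.2(b) give

$$\liminf V_{F_\epsilon}(\lambda\mid O_{R_\epsilon})\ge\|\hat\lambda\|_{F_0}^2.$$

With Step 1, this proves screening of increments.

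In full rank, we may take $Q_\epsilon$ to be $q$ times the identity. Then $u_\epsilon=u_0$, so vanishing on $N$ is preserved. The same argument gives

$$\liminf V_{F_\epsilon}(\delta_j\mid N\cup O_{R_\epsilon})\ge V_{F_0}(\delta_j\mid N).$$

Since $f_0$ is invertible almost everywhere, the right side is positive unless $N$ contains the target. In that exceptional case, all the variances are zero. Now (4.2) proves screening of predictions.

*Step 3: (b) implies (a).* Suppose that (P) fails. Form $Q$ from as many transforms $\hat u$, $u\in\mathcal C$, as can be linearly independent at some point. Call their number $k$. Lemma 2.2(a) applies by maximality, and Proposition 4.3 shows that $F\ne f_Qdx$.

By (2.2), $f_Q=PW^{1/2}\Pi W^{1/2}P^*$, where $\Pi(x)$ projects onto a $k$-dimensional subspace of $\operatorname{Ran}W(\theta)$. Choose $\epsilon_n\downarrow0$ such that $\Pi(x/\epsilon_n)$ converges weak-star in $L^\infty$ to some $\Pi_0$. Then $\operatorname{tr}\Pi_0=k$, and $\Pi_0$ lies between $0$ and the projection onto $\operatorname{Ran}W$. Set

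$$F'=P_0W^{1/2}\Pi_0W^{1/2}P_0^*\,dx\le F_0.$$

Equality would force $\mu_s=0$ and $\operatorname{rank}W=k$ almost everywhere, and hence $F=f_Qdx$. So $F'\ne F_0$.

Suppose that $e=\lambda-\eta$ satisfies (4.1), with $\eta$ a weight on $N$. Then $W^{1/2}P_\epsilon^*\hat e$ converges in $L^2(dx)$. The rescaled form of Lemma 2.2(a) yields

$$\limsup_nV_{F_{\epsilon_n}}(\lambda\mid N\cup O_{\rho/\epsilon_n})\le\|\hat e\|_{F'}^2.\tag{4.3}$$

Some $m$th difference $\lambda$ of a single component has $\|\hat\lambda\|_{F'}<\|\hat\lambda\|_{F_0}$. By (4.3) with $N=\emptyset$, increments are not screened.

In full rank, take $j,N,e$ from Lemma 2.3. Then (4.2) and (4.3) show that predictions are not screened. ∎

**Remark 4.4** (Special cases). If $\mu=W\,d\theta$ with $W^{-1}$ bounded, we may take $q=1$. Such models screen predictions, despite their possibly slow cross-covariance decay.

The divergence-free model $W=I-\theta\theta^\top$, with $p=d\ge2$ and common $a_j,c_j,\nu_j$, screens increments. In contrast, a Matérn field paired with its directional Hilbert transform does not, because the matrix $A$ has a jump.

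### 4.2 The speed of screening

Let $d\ge2$ and $\mu=W\,d\theta$, with $W$ and $W^{-1}$ bounded. The tangent field has density $f_0=r^{-\alpha}M(\theta)r^{-\alpha}$, where

$$M_{jl}=c_jc_le^{-i\pi\varphi(\nu_j-\nu_l)/2}W_{jl}.$$

The variance explained by the data beyond distance $R$ is

$$L_R(\lambda)=\|\hat\lambda\|_{F_0}^2-V_{F_0}(\lambda\mid O_R).$$

A function $\hat u\in L^2$ belongs to the Besov space $B_{2,\infty}^\gamma$ if $\int_{O_R}|u|^2=O(R^{-2\gamma})$. This space is stable under multiplication by $C_c^\infty$ functions. We write $M\in B_{2,\infty}^\gamma$ if $\chi(x)M(x/|x|)$ belongs to it for all $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$.

**Theorem 4.5.** *Under these assumptions, let $0<\gamma<m-\max_j\nu_j$. Then $L_R(\lambda)=O(R^{-2\gamma})$ for every $\lambda\in\Lambda_m$ if and only if $M\in B_{2,\infty}^\gamma$.*

*Proof.* Completing the square in Lemma 2.1 gives

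$$L_R(\lambda)=\inf_{u\in\mathcal C_R}\int[f_0\hat\lambda-\hat u]_{f_0}\asymp\inf_{u\in\mathcal C_R}\|r^\alpha(f_0\hat\lambda-\hat u)\|_2^2.\tag{4.4}$$

Suppose $M\in B_{2,\infty}^\gamma$. Take a smooth partition of unity $\sum_k\chi(2^{-k}x)=1$ with $\chi$ supported in $1/2\le|x|\le2$, and put $f^{(k)}=\chi(2^{-k}x)f_0$. Let $\zeta$ be a smooth cutoff, supported in $|s|\le1/2$ and equal to $1$ near $0$. Let $\phi_T$ be the transform of $\zeta(s/T)$. For large $R$, we may use in (4.4)

$$\hat u=\sum_{1/R\le2^k\le K}(f^{(k)}*\phi_R)\hat\lambda .$$

The omitted low frequencies contribute $O(R^{-(m-\max\nu_j)})$ to the norm. The contribution of the omitted high frequencies vanishes as $K\to\infty$.

For $T\ge1$ and every fixed $n$,

$$\|(1+|x|)^n(f^{(0)}-f^{(0)}*\phi_T)\|_2\le CT^{-\gamma}.$$

This follows from Plancherel's theorem on $|x|\le4$, and from the rapid decay of $\phi_1$ elsewhere. Rescale by $2^k$ and use $|\hat\lambda(x)|\le C\min(1,|x|^m)$. The error from the $k$th term then has norm at most

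$$C\sum_l2^{-k\nu_l}\min(1,2^{km})(2^kR)^{-\gamma}.$$

These bounds sum to $O(R^{-\gamma})$.

For the converse, let $\kappa=|x|^{2n}\phi$ with $n$ large. Here $\phi$ is everywhere positive and is the transform of a smooth function supported in the unit ball. Then $\kappa\le Cr^{\alpha_j}$ for every $j$. For $u\in\mathcal C_R$, the product $\kappa\hat u$ is the transform of a function that vanishes on $O_{R+1}$. Define $v$ by $\hat v=\kappa f_0\hat\lambda$. By (4.4),

$$\int_{O_{R+1}}|v|^2\le CL_R(\lambda).\tag{4.5}$$

So $\kappa f_0\hat\lambda\in B_{2,\infty}^\gamma$. Near any $x\ne0$, we can take $\lambda$ to be an $m$th difference of any one component with $\hat\lambda(x)\ne0$. Localizing and dividing by the smooth factors gives $M\in B_{2,\infty}^\gamma$. ∎

**Remark 4.6** (The cost of half-space asymmetry). Take $\varphi=\operatorname{sign}\theta_1$ and $W=\Re\Sigma+i\operatorname{sign}(\theta_1)\Im\Sigma$, with $\Sigma$ positive definite, as in Yarger, Stoev and Hsing (2023). Then $M$ equals a constant $M_+$ on one hemisphere and $\overline{M_+}$ on the other. Let $m>\max\nu_j+1/2$. We claim that

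$$L_R(\lambda)\asymp1/R$$

for every $\lambda\in\Lambda_m$ such that $(\Im M_+)r^{-\alpha}\hat\lambda\not\equiv0$ on $\{x_1=0\}$.

The upper bound holds because $M\in B_{2,\infty}^{1/2}$. For the lower bound, $\partial_1\hat v$ is the sum of an $L^2$ function and a nonzero $L^2$ density on that hyperplane. Hence $\int_{|s_1|\ge R}|v|^2\sim c/R$ with $c>0$, and (4.5) applies.

Unequal smoothness parameters can make $\Im M_+\ne0$ even for real $\Sigma$. A smooth asymmetric choice, such as $M=I+i\theta_1J$ with $J$ small, real and antisymmetric, attains every rate in Theorem 4.5.

## 5. Bounded observation regions

By Corollary 3.3, bounding the window does not restore screening at a fixed number of sample spacings. The situation is different when the distant data lie in a fixed *shell*

$$D=\{s:\rho\le|s|\le\rho'\},\qquad0<\rho<\rho'<\infty.$$

Both requirements in (P) can then be relaxed. Throughout this section, $d\ge2$ and $\zeta_\epsilon(s)=\zeta(\epsilon s)$.

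### 5.1 Directional densities with deep zeros

Let $\mu=W\,d\theta$, and let $w(\theta)$ be the smallest eigenvalue of $W(\theta)$. Put

$$t(y)=\big|\{\theta:\log^+\log^+(1/w(\theta))>y\}\big|^{1/(d-1)}.$$

The relevant condition, which resembles the log-log condition of Levinson (1940), is

$$\int_0^\infty t(y)\,dy<\infty.\tag{L}$$

**Theorem 5.1.** *(a) Suppose that almost every direction has a neighborhood on which $w$ is bounded away from zero. If (L) holds, then $Y$ screens increments and predictions from every shell.*

*(b) Let $p=1$, and let $w$ be a nondecreasing function of the angular distance from $\{\pm\theta_0\}$, positive off these two points. If (L) fails, then the values of $Y$ on any shell determine $Y(s)$ for $|s|<\rho$.*

We use three classical facts.

1. Suppose that a real trigonometric polynomial of degree $n$ has modulus at most $1$ outside a subset of a period of length $\ell\le\pi/2$. Then its modulus is at most $e^{4n\ell}$ everywhere (Borwein and Erdélyi, 1995, Theorem 5.1.2).
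2. Suppose that $\omega\ge0$ is nondecreasing and $\int_1^\infty\omega(r)r^{-2}dr<\infty$. Then every ball supports a continuous $\zeta\not\equiv0$ with $|\hat\zeta(x)|\le Ce^{-\omega(|x|)}$. See Koosis (1988) for $d=1$; tensor products give the general case.
3. A nonzero entire function $g$ of exponential type that is bounded on $\mathbb R$ satisfies $\int\log|g(r)|(1+r^2)^{-1}dr>-\infty$ (Koosis, 1988).

*Proof of (a). Step 1: polynomials on the sphere.* Let $K_n$ be the smallest constant, at least $1$, such that

$$\sup|q|\le K_n\Big(\int q^2w\,d\theta\Big)^{1/2}$$

for real polynomials $q$ of degree at most $n$ on the sphere. Normalize the integral to $1$, and put

$$Z=\{w<e^{-\sqrt n}\}\cup\{q^2w>n^{d-1}\}.$$

Then $|Z|^{1/(d-1)}\le t(\tfrac12\log n)+1/n$.

Use polar coordinates about a point where $|q|$ is largest. The Jacobian along each great circle is $|\sin\vartheta|^{d-2}$. Hence some great circle through that point meets $Z$ in length at most $C|Z|^{1/(d-1)}$. For large $n$, Fact 1 gives

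$$\log K_n\le Cn\,t(\tfrac12\log n)+C\sqrt n.$$

By (L), $\log K_n=o(n)$ and $\sum n^{-2}\log K_n<\infty$.

*Step 2: a pointwise bound.* Let $e$ be a weight supported in $|s|\le\rho'$. With $T_n$ the Chebyshev polynomials, put

$$q_n(\theta)=\sum_sT_n(s\cdot\theta/\rho')e(s).$$

Take a $d$-fold antiderivative of $T_n(y/\rho')$ on $[-\rho',\rho']$, based at $0$. By Markov's inequality, its $C^L$ norm grows polynomially in $n$ for each fixed $L$. Extend it to a function with fixed compact support and comparable $C^L$ norm, and differentiate $d$ times. We obtain

$$T_n(y/\rho')=\int e^{-iry}b_n(r)dr\quad(|y|\le\rho'),\qquad|b_n(r)|\le C(1+n)^C|r|^d(1+|r|)^{-L}.$$

Thus $q_n(\theta)=\int b_n(r)\hat e(r\theta)dr$. The function $w$ is even, and $f\ge c\,w(\theta)(1+r)^{-2\max\alpha_j}I$. For $L$ large, the Cauchy–Schwarz inequality in $r$ gives

$$\int|q_n|^2w\,d\theta\le C(1+n)^C\|\hat e\|_F^2.$$

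The Jacobi–Anger expansion reads

$$\hat e(r\theta)=J_0(\rho'r)q_0+2\sum_{n\ge1}(-i)^nJ_n(\rho'r)q_n(\theta).$$

For $z\ge0$, we have $|J_n(z)|\le1$, and $|J_n(z)|\le2^{-n}$ when $n\ge3z$. Step 1 now yields

$$|\hat e(x)|\le e^{\omega(|x|)}\|\hat e\|_F,\qquad\omega(r)=C\log(2+r)+\log K_{\lceil3\rho'r\rceil}.\tag{5.1}$$

This $\omega$ satisfies the hypothesis of Fact 2.

*Step 3: localization.* Let $\Omega$ be the open cone over the directions near which $w$ is bounded below. It has full measure. Take $u$ with $\hat u\in C_c^\infty(\Omega)$ and $u=0$ on $N$. Choose a compact set $\mathcal K\subset\Omega$ and $\delta>0$ such that

$$\operatorname{dist}(x,\operatorname{supp}\hat u)\ge\delta(1+|x|)\qquad(x\notin\mathcal K).$$

By Fact 2 and a translation, there is a continuous $\zeta$ that vanishes on $O_\rho$ and satisfies

$$\zeta(0)=1,\qquad|\hat\zeta(x)|\le C\exp\big(-\omega(|x|/\delta)-|x|^{1/2}\big).$$

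The function $u_\epsilon=u\zeta_\epsilon$ vanishes on $N\cup\epsilon^{-1}D$. Its transform $\hat u*\hat\zeta_\epsilon$ converges uniformly to $\hat u$. Off $\mathcal K$, it satisfies

$$|\hat u_\epsilon(x)|\le C\epsilon^{-d}\exp\big(-\omega(|x|/\epsilon)-(\delta(1+|x|)/\epsilon)^{1/2}\big).$$

Let $e=\lambda-\eta$, with $\eta$ any weight on $N\cup\epsilon^{-1}D$. For small $\epsilon$, rescaling (5.1) gives $|\hat e(x)|\le e^{\omega(|x|/\epsilon)}\|\hat e\|_{F_\epsilon}$. Use this bound off $\mathcal K$, and the Cauchy–Schwarz inequality on $\mathcal K$. Uniformly in $\eta$,

$$|\langle\lambda,u_\epsilon\rangle|=\Big|\int\hat e^*\hat u_\epsilon\Big|\le\big(\mathcal E_{f_0}(u)^{1/2}+o(1)\big)\|\hat e\|_{F_\epsilon}.$$

Lemma 2.2(b), with $Q$ the identity, gives

$$\liminf V_{F_\epsilon}(\lambda\mid N\cup\epsilon^{-1}D)\ge V_{F_0}(\lambda\mid N).$$

Both forms of screening follow as in Step 2 of Theorem 4.2.

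*Proof of (b).* Let $v\in L^2(F)$ be orthogonal to the observations on $D$, and define $u$ by $\hat u=fv\in L^1$. Then $u=0$ on $D$. We must show that $u_0=u1_{|s|<\rho}$ vanishes.

Convolve the indicator of the ball of radius $(\rho+\rho')/2$ with $n$ copies of a mollifier of radius $(\rho'-\rho)/(2n)$. The resulting cutoff $\chi_n$ satisfies

$$u_0=u\chi_n,\qquad|\hat\chi_n(x)|\le C\min\big(1,(Cn/|x|)^n\big).$$

Taking $n$ to be a small multiple of $\ell$ gives, for every $\ell>0$,

$$|\hat u_0(x)|\le CF(B(x,\ell))^{1/2}+Ce^{-c\ell}.$$

Fix $x_0$. For large $r$, put $x=x_0+r\theta_0$ and $\ell=c'r\,t(\log r)-|x_0|$. If $c'$ is small and $\ell>0$, monotonicity places $B(x,\ell)$ in the cone where $w<e^{-r}$. Since $\hat u_0$ is bounded, we get in all cases

$$\log|\hat u_0(x_0+r\theta_0)|\le C-c''r\,t(\log r).$$

Because (L) fails, Fact 3 shows that $\hat u_0$ vanishes on this line. The point $x_0$ was arbitrary, so $u_0=0$. ∎

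**Remark 5.2** (Two thresholds). Let $p=1$ and $w=\exp(-\exp(\vartheta^{-\beta}))$, where $\vartheta$ is the angular distance from $\{\pm\theta_0\}$. For every $\beta>0$, the whole exterior of a ball determines the field. A shell is screened when $\beta<1$, and determines its interior when $\beta\ge1$.

### 5.2 Singular directional measures

Let $p=1$ and $\bar\mu(dx)=r^{d-1}dr\,\mu(d\theta)$. The measure $\mu$ is *doubling* if doubling the radius of any spherical cap increases its mass by at most a fixed factor. We call $\mu$ *flat* if

$$\|(\chi\bar\mu)*\hat\zeta_\epsilon\|_{L^1}\to0\qquad\text{for all }\chi,\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\}).$$

This says that the Littlewood–Paley pieces of $\bar\mu$ tend to zero locally in $L^1$.

**Theorem 5.3.** *Let $p=1$, and let $\mu$ be doubling. Then $Y$ screens increments from every shell if and only if $\mu$ is flat.*

*Proof.* Suppose that screening holds. Given $\zeta$, choose a shell $D$ that contains a neighborhood of its support. Take $\hat\lambda=(\sum_i\sin^2x_i)^m$, and put $\pi_\epsilon=|\hat\lambda|^2F_\epsilon$. For $b\in C_c^\infty$ with $|b|\le1$, moving the convolution onto $b$ gives

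$$\int\bar b\,(\pi_\epsilon*\hat\zeta_\epsilon)\,dx=\int\overline{b_1\hat\lambda}\,\hat\lambda\,dF_\epsilon,\qquad|b_1|\le\|\hat\zeta\|_1.$$

For small $\epsilon$, the function $b_1\hat\lambda$ is a superposition of the exponentials $e^{-is\cdot x}$ with $s\in\epsilon^{-1}D$. By screening, the right side tends to zero uniformly in $b$. Since $\pi_\epsilon\to\pi_0$ in total variation, $\|\pi_0*\hat\zeta_\epsilon\|_1\to0$.

The finite measures with this property form a closed subspace. It is stable under multiplication by exponentials, because $\|(e^{ih\cdot x}-1)\hat\zeta_\epsilon\|_1\to0$. It therefore contains every finite measure that is absolutely continuous with respect to $\pi_0$, including $\chi\bar\mu$.

Conversely, suppose that $\mu$ is flat. The measure $\bar\mu$ is doubling on $\mathbb R^d$. Put $\bar f(x)=\epsilon^{-d}F_\epsilon(B(x,\epsilon))$. Uniformly in $\epsilon$, and for each $t\in(0,1)$,

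$$\bar f(y)\le C(1+|x-y|/\epsilon)^C\bar f(x),\qquad\epsilon^{-d}F_\epsilon(B(x,t\epsilon))\ge c_t\bar f(x).\tag{5.2}$$

Let $g=\hat\eta$, with $\eta$ a weight on $\epsilon^{-1}D$. We first prove a sampling inequality of the type in Mastroianni and Totik (2000). The function $\epsilon\nabla g$ is the convolution of $g$ with a fixed Schwartz kernel at scale $\epsilon$. So (5.2) gives

$$\epsilon^2\int\sup_{B(x,\epsilon)}|\nabla g|^2\,\bar f(x)dx\le C\int|g|^2\bar f.$$

Compare $|g(x)|^2$ with its $F_\epsilon$-average over $B(x,t\epsilon)$, and integrate against $\bar f$. This yields

$$\int|g|^2\bar f\le C_t\|g\|_{F_\epsilon}^2+Ct^2\int|g|^2\bar f.$$

The integrals are finite. Choosing $t$ small gives $\int|g|^2\bar f\le C\|g\|_{F_\epsilon}^2$.

Now fix $\lambda\in\Lambda_m$ and $\chi_0\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Put $\chi=\chi_0\hat\lambda|P_0|^2$ and $\psi_\epsilon=\chi/|P_\epsilon|^2$. The $\psi_\epsilon$ are uniformly bounded, and $\psi_\epsilon F_\epsilon=\chi\bar\mu$.

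Choose $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ on $D$, and set $G=(\chi\bar\mu)*\hat\zeta_\epsilon$. By (5.2), $|G|\le C\bar f$. Hence

$$\Big|\int\bar g\psi_\epsilon\,dF_\epsilon\Big|=\Big|\int\bar gG\,dx\Big|\le C\|g\|_{F_\epsilon}\|G\|_1^{1/2}=o(1)\|g\|_{F_\epsilon}.$$

So the projection of $\psi_\epsilon$ onto the distant data tends to zero. Finally,

$$\|\hat\lambda-\psi_\epsilon\|_{F_\epsilon}\to\|(1-\chi_0)\hat\lambda\|_{F_0},$$

and the choice of $\chi_0$ makes this limit arbitrarily small. ∎

**Remark 5.4** (A singular spectrum that screens). In $d=2$, take the Riesz product

$$\mu=\prod_{k\ge1}(1+b_k\cos4^k\vartheta)\,d\vartheta,\qquad b_k=\frac1{2\sqrt k}.$$

It is singular because $\sum b_k^2=\infty$ (Zygmund, 1959, Chapter V). The logarithm of the $n$th partial product has Lipschitz constant $o(4^n)$, and the remaining factor has period $2\pi4^{-n-1}$. Thus $\mu$ is doubling, and its normalized magnifications converge weakly to Lebesgue measure, uniformly in the base point. Since $\int\hat\zeta=0$, it is flat. This field screens increments from every shell, although the exterior of any ball determines it.

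## 6. Discussion and extensions

Condition (P) identifies the self-similar and spectral Matérn fields for which the exterior of a ball is asymptotically irrelevant locally. It also gives guidance for modeling. Exact relations among components are compatible with screening only if they are differential equations. Asymmetry is compatible with screening, but a jump in the tangent spectrum slows it, which favors smooth odd directional densities when nearest-neighbor methods are planned.

### 6.1 Bounded regions

Section 5 is not a complete classification. It gives necessary and sufficient conditions for the monotone scalar densities of Theorem 5.1(b) and, for increments, for scalar doubling measures. General directional measures remain open.

### 6.2 Degenerate models and rates

For Matérn models without full rank, Theorem 4.2 concerns increments only. Cokriging errors can then be of smaller order than $\epsilon^{\nu_j}$, and we have not analyzed their ratios. Theorem 4.5 is restricted to tangent fields with $W$ bounded above and below.

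### 6.3 Functional models

Lemma 3.1 uses finite generation. It does not apply to the Hilbert-space-valued Matérn models suggested by Yarger, Stoev and Hsing (2023), which would need a different argument.
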